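# How Far Can Standpoints Be Nested? A Dichotomy for Standpoint $\mathcal{EL}+$ over Regular Horn Frame Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Standpoint $\mathcal{EL}+$ adds modal operators for perspectives to a lightweight description logic and keeps satisfiability in PTime. Its semantics is flat: no standpoint can be uncertain or mistaken about another. We ask which other semantics preserve tractability. We admit any fixed set of equality-free Horn conditions on finitely many accessibility relations, and retain the requirement that standpoints be non-empty.

If the propositional modal logic of the conditions is locally tabular, then knowledge base satisfiability is in PTime, by a polynomial translation into standpoint-free $\mathcal{EL}+$. Otherwise it is PSpace-hard even without roles, provided that the conditions are regular or some sequence of modalities has pairwise inequivalent powers. This gives a dichotomy for all regular grammar logics with converse, all Horn conditions on reflexive relations, and all Horn conditions on a single relation. For regular conditions given by automata, the criterion is decidable. In particular, tractability survives when standpoints form a fixed chain of groups, each aware of itself and of the groups below it.

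## 1 Introduction

Large ontologies are seldom written from one point of view. Sources disagree on the meaning of shared terms, and merging them can be inconsistent. *Standpoint logic* (Gómez Álvarez and Rudolph 2021) keeps the sources apart within one theory. Its operators $\Box_s$ and $\Diamond_s$ state that something holds in all, or in some, of the *precisifications* that standpoint $s$ admits.

For large ontologies, the natural base logics are those of the $\mathcal{EL}$ family (Baader, Brandt, and Lutz 2005). Gómez Álvarez, Rudolph, and Strass (2023a) showed that Standpoint $\mathcal{EL}$ has polynomial-time satisfiability. They then extended this result to Standpoint $\mathcal{EL}+$, which has role chains, self-loops and negated axioms (2023b). They contrast it with the high complexity of other modal description logics, and credit the simplified Kripke semantics of standpoint logic.

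That simplification has a price. A standpoint denotes the same set of precisifications wherever it is evaluated, so $\Diamond_s\Box_t\varphi$ is equivalent to $\Box_t\varphi$. Every party thus has complete and correct knowledge of every other party's view.

**Example 1 (An Uncertain Laboratory).** We vary the medical scenario of the work just cited. A laboratory $\mathsf L$ does not know how a hospital $\mathsf H$ understands the word "tumour":

$$\Diamond_{\mathsf L}\Box_{\mathsf H}[\mathtt{Tumour}\sqsubseteq\mathtt{Process}],\qquad \Diamond_{\mathsf L}\Box_{\mathsf H}[\mathtt{Tumour}\sqsubseteq\mathtt{Tissue}].$$

Everybody accepts $\mathtt{Tumour}(b)$ and $\mathtt{Process}\sqcap\mathtt{Tissue}\sqsubseteq\bot$. Under the flat semantics, the hospital is committed to both readings, and the knowledge base is inconsistent. It becomes consistent if hospitals are aware of the laboratories' views but not conversely. We will see that such one-way awareness is tractable, whereas mutual unawareness is PSpace-hard.

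This raises a general question: *which modal logics of perspectives can be combined with $\mathcal{EL}+$ in polynomial time?*

Earlier work answers neighbouring questions. Lutz and Schröder (2010) found a tractable probabilistic $\mathcal{EL}$ whose modalities are also flat. Translations of flat standpoints into the base logic exist for expressive languages (Gómez Álvarez and Rudolph 2024; 2025). Horn fragments of individual propositional modal logics were studied by Chen and Lin (1994) and Nguyen (2005).

For the Boolean modal language with one relation, Halpern and Rêgo (2007) linked low complexity to negative introspection. Hemaspaandra and Schnoor (2008) and Michaliszyn and Otop (2012) classified that language over all Horn frame conditions. With two relations, Horn conditions can already cause undecidability (Michaliszyn 2018). These classifications do not locate the PTime boundary for description logics.

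We show that the answer is governed by *local tabularity*, the property that finitely many variables yield only finitely many inequivalent formulas. Fix a set $\Phi$ of equality-free Horn conditions on finitely many serial relations.

- If the modal logic of $\Phi$ is locally tabular, then Standpoint $\mathcal{EL}+$ over $\Phi$ has PTime satisfiability. Operators may be nested freely in concepts and in front of axioms, and the number of standpoints is unbounded.
- If it is not, satisfiability is PSpace-hard, provided that $\Phi$ is *tame* (Definition 1). Tame theories include all regular grammar logics with converse, all reflexive Horn theories, and all Horn theories of one relation.

Both results rest on an invariant, the *depth* of $\Phi$, which counts how many earlier choices a precisification can remember. The flat semantics has depth one. We also prove that the logic of $\Phi$ is locally tabular exactly when $\Phi$ is regular and has finite depth.

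After fixing the logic (Section 2), we introduce depth (Section 3), give the translation (Section 4), and derive the dichotomy (Section 5). Section 6 concludes. Proofs omitted from the main text are in the appendix.

## 2 Syntax, Semantics, and Frame Conditions

**Syntax.** Fix a finite non-empty set $M$ of *modes*. Besides concept, role and individual names, the vocabulary has countably many *standpoint names*. Each standpoint name $s$ has a mode $\mu(s)\in M$, and each mode $m$ has a universal standpoint $*_m$.

- *Concepts* are given by $C::=\top\mid\bot\mid A\mid C\sqcap C\mid\exists R.C\mid\exists R.\mathsf{Self}\mid\Box_sC\mid\Diamond_sC$.
- An *axiom* $\xi$ has the form $C\sqsubseteq D$, $\;R_1\circ\dots\circ R_k\sqsubseteq R$ with $k\ge1$, $\;C(a)$, or $R(a,b)$.
- *Formulas* are given by $\varphi::=\xi\mid\neg\xi\mid\varphi\wedge\varphi\mid\Box_s\varphi\mid\Diamond_s\varphi$. The first two forms are *literals*.
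- A *sharpening statement* has the form $s_1\cap\dots\cap s_k\preceq s$ with $k\ge1$, where $s$ may be $\mathbf 0$.

A *knowledge base* (KB) consists of finitely many *local* formulas, *global* formulas and sharpening statements. We write $\Box_m$ and $\Diamond_m$ for the operators of $*_m$. For a word $w\in M^*$, we write $\Box_w$ and $\Diamond_w$ for the corresponding sequences of operators.

**Semantics.** A *frame* is a non-empty set $\Pi$ with a binary relation $\to_m$ for each mode. For a word $w$, the relation $\to_w$ is obtained by composition. A *Horn theory* $\Phi$ is a set of universally quantified rules $\alpha_1\wedge\dots\wedge\alpha_k\Rightarrow\alpha$ with $k\ge0$, all of whose atoms have the form $x\to_my$. A *$\Phi$-frame* is a frame that satisfies $\Phi$ and is *serial*: every point has a successor in every mode.

A *$\Phi$-structure* $\mathfrak D$ consists of:

- a $\Phi$-frame $\Pi$ of precisifications, with a distinguished $\pi_0\in\Pi$;
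- a non-empty domain $\Delta$ and, for each $\pi\in\Pi$, an interpretation $\cdot^\pi$ over $\Delta$, where each individual name $a$ denotes the same element $a^{\mathfrak D}$ everywhere;
- a set $\sigma(s)\subseteq\Pi$ for each standpoint name, with $\sigma(*_m)=\Pi$. We also put $\sigma(\mathbf 0)=\emptyset$.

The view of $s$ as seen from $\pi$ is

$$s(\pi)=\{\pi'\in\sigma(s)\mid\pi\to_{\mu(s)}\pi'\}.$$

We require it to be non-empty, since empty standpoints are intractable already in the flat case (Gómez Álvarez, Rudolph, and Strass 2023a). We put

$$(\Box_sC)^\pi=\bigcap_{\pi'\in s(\pi)}C^{\pi'},\qquad(\Diamond_sC)^\pi=\bigcup_{\pi'\in s(\pi)}C^{\pi'}.$$

Likewise, $\Box_s\varphi$ and $\Diamond_s\varphi$ hold at $\pi$ if $\varphi$ holds at all, respectively some, members of $s(\pi)$. The other constructs have their usual meaning. A *model* of a KB satisfies its local formulas at $\pi_0$ and its global formulas everywhere, and has $\sigma(s_1)\cap\dots\cap\sigma(s_k)\subseteq\sigma(s)$ for each sharpening statement.

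Standpoint $\mathcal{EL}+$ is the case of one mode and the single rule $\Rightarrow x\to_my$. We omit its negated sharpening statements, which its normalisation removes (Gómez Álvarez, Rudolph, and Strass 2023b).

**Reasoning problem.** The theory $\Phi$ is fixed and is not part of the input.

> **Problem:** $\mathrm{Sat}(\Phi)$
> **Input:** A knowledge base $\mathcal K$.
> **Output:** Yes if some $\Phi$-structure is a model of $\mathcal K$, no otherwise.

**Classes of Horn theories.** Let $\Lambda_\Phi$ be the set of propositional modal formulas, with all Boolean connectives and the operators $\Box_m,\Diamond_m$, that are valid in all $\Phi$-frames. It is *locally tabular* if, for each finite set of variables, there are finitely many formulas up to equivalence in $\Lambda_\Phi$.

**Definition 1.** The *fork language* $L_m$ consists of the words $u\#v\#w$, with $u,v,w\in M^*$, such that every $\Phi$-frame satisfies

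$$r\to_uz\ \wedge\ z\to_vx\ \wedge\ z\to_wy\ \Rightarrow\ x\to_my.$$

We call $\Phi$ *regular* if every $L_m$ is regular. Write $v\approx v'$ if $\to_v$ and $\to_{v'}$ coincide in all $\Phi$-frames. A word has *infinite order* if its powers are pairwise inequivalent under $\approx$. We call $\Phi$ *tame* if it is regular or has a word of infinite order.

A *grammar with converse* is a finite Horn theory whose rules say that a walk with a given label, over modes and their converses, implies an edge. It is a *regular grammar with converse* if, for each mode $m$, the walk labels derivable from $m$ form a regular language $\mathcal G_m$ (Demri and de Nivelle 2005). Examples are the multi-agent versions of KD, KT, KTB, S4, KD45 and S5.

**Lemma 1.** *A Horn theory $\Phi$ is regular in each of the following cases:*

1. *$\Lambda_\Phi$ is locally tabular;*
2. *$\Phi$ makes every $\to_m$ reflexive;*
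3. *$\Phi$ is a regular grammar with converse. Here, automata for the $L_m$ can be computed from automata for the $\mathcal G_m$.*

*Moreover, every Horn theory with one mode is tame.*

## 3 The Depth of a Horn Theory

**The free frame.** Let $T=(M\times\mathbb N)^*$. A *node* of $T$ is a sequence of steps, each with a mode and an index. Its *word* is its sequence of modes. We write $x_{\le k}$ for the prefix of length $k$, and $\mathrm{cp}(x,y)$ for the length of the longest common prefix. The *tree edges* are $x\to_mx(m,i)$. The *free frame* $\mathfrak T$ has the least relations on $T$ that contain the tree edges and satisfy $\Phi$.

**Lemma 2.** *Let $f$ map a non-empty prefix-closed subset of $T$ into a $\Phi$-frame, sending tree edges to edges of the same mode. Then $f$ extends to a homomorphism on $\mathfrak T$. Consequently, if $x,y$ have words $uv,uw$ and $\mathrm{cp}(x,y)=|u|$, then $x\to_my$ iff $u\#v\#w\in L_m$.*

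**Memory.** For $w\in M^*$ and $m\in M$, define

$$\lambda(wm)=\min\{\,|u|\;:\;w=uv\text{ and }u\#v\#vm\in L_m\,\}.$$

The choice $u=w$ is always admissible. By Definition 1, membership in $L_m$ is preserved when a common first letter of the last two components is moved to the end of the first. It is also preserved when a word is prefixed to the first component. Hence, for nodes $x,y$ with words $w,wm$,

$$x\to_my\quad\text{iff}\quad\mathrm{cp}(x,y)\ge\lambda(wm),\tag{1}$$

and for all words $u$ and $w\ne\varepsilon$,

$$\lambda(uw)\le|u|+\lambda(w).\tag{2}$$

By (1), the last step of $wm$ erases all choices of index made between position $\lambda(wm)$ and that step. We record which positions are never erased.

**Definition 2.** The *memory* of a word $w$ is

$$\mathrm{Mem}(w)=\{\,k\in\{0,\dots,|w|\}\;:\;\lambda(w_{\le j})\ge k\text{ whenever }k<j\le|w|\,\}.$$

The *depth* of $\Phi$ is $\sup_w|\mathrm{Mem}(w)|-1$. If $x$ has word $w$, its *anchors* are the nodes $x_{\le k}$ with $k\in\mathrm{Mem}(w)$, and its *rank* is $|\mathrm{Mem}(w)|-1$.

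The memory always contains $0$ and $|w|$. If $k\in\mathrm{Mem}(w)$, the definition gives

$$\mathrm{Mem}(w_{\le k})=\mathrm{Mem}(w)\cap\{0,\dots,k\}.\tag{3}$$

Anchors therefore arrange the nodes in a second tree, whose height is the depth of $\Phi$. We call $y$ an *anchor child* of $z$ if $z$ is the longest anchor of $y$ other than $y$ itself.

In the flat semantics, $\lambda$ is constantly $0$ and the depth is one. In KD and S4, $\lambda(w)=|w|-1$ and the depth is infinite.

The key fact is that only common anchors matter for accessibility, even if two nodes share a much longer prefix.

**Lemma 3.** *Let $x,y$ have words $uv,uw$, where $u$ is the word of their longest common anchor. Then $x\to_my$ iff $u\#v\#w\in L_m$. Moreover, $\lambda(w')\in\mathrm{Mem}(w')$ for every non-empty word $w'$.*

For regular theories, each stretch between consecutive anchors can be summarised by a finite amount of information.

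**Lemma 4.** *Let $\Phi$ be regular. There are a finite set $H$ and a map $\kappa:T\to H^*$, depending only on the word of a node, with the following properties. We call $\kappa(x)$ the* kind *of $x$.*

- **(K1)** *The length of $\kappa(x)$ is the rank of $x$, and its prefixes are the kinds of the anchors of $x$. If $x\ne\varepsilon$, it determines the last mode of $x$.*
- **(K2)** *$\kappa(x)$ and $m$ determine $\kappa(x(m,i))$.*
- **(K3)** *If $\kappa(z)=\kappa(z')$ and $z$ has an anchor child of kind $\tau$, then $z'$ has infinitely many anchor children of kind $\tau$.*
- **(K4)** *Suppose $\kappa(x)=\kappa(x')$ and $\kappa(y)=\kappa(y')$, and $x',y'$ have at least as many common anchors as $x,y$. Then $x\to_my$ implies $x'\to_my'$.*

At finite depth there are finitely many kinds, and Lemma 4 describes $\mathfrak T$ by a tree of bounded height. This is a directed analogue of the tree models that define shrub-depth (Ganian et al. 2012).

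At infinite depth, regularity yields a periodic witness. For a non-empty word $v$, the *gap* at position $j\ge1$ of $v^\omega=vvv\cdots$ is $j-\lambda(v^\omega_{\le j})$. We call $v$ *persistent* if its gaps are bounded.

**Lemma 5.** *Let $\Phi$ be a Horn theory.*

1. *If $\Phi$ is regular and has finite depth, then $\Lambda_\Phi$ is locally tabular.*
2. *If $\Phi$ is regular and has infinite depth, then it has a persistent word.*
3. *If $\Phi$ has a persistent word, then $\Lambda_\Phi$ is not locally tabular.*
4. *The depth of a regular $\Phi$, finite or not, is computable from automata for its fork languages.*

Together with Lemma 1(1), this yields the following characterisation.

**Theorem 6.** *For every Horn theory $\Phi$, the logic $\Lambda_\Phi$ is locally tabular iff $\Phi$ is regular and has finite depth. For regular theories given by automata, this is decidable.*

## 4 A Polynomial Translation for Finite Depth

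Let $\Phi$ be regular of finite depth $d$, and let $\mathcal K$ be a KB of size $n$. We may assume that $\mathcal K$ mentions an individual name and every $*_m$. We construct one small frame on which $\mathcal K$ is satisfiable if it is satisfiable at all, and then copy the vocabulary once for each of its points.

The difficulty is that unboundedly many domain elements must share polynomially many witnessing precisifications. An element created by an existential restriction is already constrained where it was created, so that precisification and its anchors cannot serve as its witnesses. We provide witnesses in $d+1$ colours, of which one is always unused. This generalises the use of two fresh standpoints in the normalisation of Gómez Álvarez, Rudolph, and Strass (2023a; 2023b).

**The skeleton.** Let $\mathsf{Sub}$ contain the subconcepts of $\mathcal K$, the concept $\top$, and $\Diamond_s\top$ for each standpoint name $s$ in $\mathcal K$. A *colour* is an individual name of $\mathcal K$ or a number in $\{0,\dots,d\}$. A *tag* $t$ is one of the following:

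- a pair $(\Box_sC,c)$ or $(\Diamond_sC,c)$ of a concept in $\mathsf{Sub}$ and a colour;
- a subformula $\Diamond_s\psi$ of $\mathcal K$.

In either case, we write $s_t$ for its standpoint $s$.

The *skeleton* $F\subseteq T$ is built downwards from $\varepsilon$. Take a node $z\in F$, a kind $\tau$ of an anchor child of $z$, and a tag $t$ such that $\mu(s_t)$ is the last mode of $\tau$. For each such triple, we add an anchor child $z[\tau,t]$ of $z$ of kind $\tau$. By (K3), these nodes can be chosen pairwise distinct.

The frame $F$ inherits its edges from $\mathfrak T$, so it satisfies $\Phi$. It has $O(n^{2d})$ nodes. By (K1)–(K4), it is determined up to isomorphism by the tags and by finite tables that depend only on $\Phi$. It can therefore be computed in polynomial time.

Label $z[\tau,t]$ with the closure of $\{s_t\}\cup\{*_m\mid m\in M\}$ under the sharpening statements, read as rules. Label $\varepsilon$ with the closure of $\{*_m\mid m\in M\}$. If some label contains $\mathbf 0$, then some standpoint is forced to be empty, and we reject $\mathcal K$. Otherwise, for $s$ in $\mathcal K$, let $\sigma(s)$ consist of the nodes whose label contains $s$. For other names, let $\sigma(s)=F$. All sharpening statements then hold.

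For $x\in F$ and a tag $t$, let $y=x(\mu(s_t),0)$. The node $y$ is an anchor child of some anchor $z$ of $x$. Put

$$x\cdot t=z[\kappa(y),t].$$

The common anchors of $x$ and $y$ are the anchors of $z$, and these are also anchors of $x\cdot t$. So (K4) gives $x\cdot t\in s_t(x)$. In particular, $F$ is serial and all views in $F$ are non-empty.

Finally, let $c(x)$ be the least number in $\{0,\dots,d\}$ that is not the colour in the tag of any anchor of $x$. It exists because $x$ has at most $d$ anchors other than $\varepsilon$.

**The translation.** The standpoint-free KB $\mathcal K^*$ uses concept names $[C]_x$ for $C\in\mathsf{Sub}$ and $x\in F$, role names $R_x$, and a concept name $Z_c$ for each colour. It contains $Z_a(a)$ for each individual name $a$ of $\mathcal K$. For all $x\in F$, all colours $c$, and all concepts in $\mathsf{Sub}$ of the displayed forms, it also contains:

$$\top\sqsubseteq[\top]_x,\quad[\bot]_x\sqsubseteq\bot,\quad[C\sqcap D]_x\equiv[C]_x\sqcap[D]_x,\quad[\exists R.\mathsf{Self}]_x\equiv\exists R_x.\mathsf{Self},\tag{4}$$

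$$\exists R_x.[C]_x\sqsubseteq[\exists R.C]_x,\qquad[\exists R.C]_x\sqsubseteq\exists R_x.([C]_x\sqcap Z_{c(x)}),\tag{5}$$

$$[\Box_sC]_x\equiv\mathop{\sqcap}\limits_{y\in s(x)}[C]_y,\tag{6}$$

$$[C]_y\sqsubseteq[\Diamond_sC]_x\ \text{ for }y\in s(x),\qquad Z_c\sqcap[\Diamond_sC]_x\sqsubseteq[C]_{x\cdot(\Diamond_sC,c)}.\tag{7}$$

Formulas are unfolded into *obligations*. These form the least set that contains $(\varepsilon,\varphi)$ for local $\varphi$ and $(x,\varphi)$ for global $\varphi$ and all $x\in F$, and is closed under three rules:

- $(x,\varphi\wedge\psi)$ yields $(x,\varphi)$ and $(x,\psi)$;
- $(x,\Box_s\psi)$ yields $(y,\psi)$ for all $y\in s(x)$;
- $(x,\Diamond_s\psi)$ yields $(x\cdot\Diamond_s\psi,\psi)$.

Each obligation consisting of a node $x$ and a literal adds the following to $\mathcal K^*$, with fresh individual names $e,e_0,\dots,e_k$.

| Literal | Added to $\mathcal K^*$ |
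|---|---|
| an axiom, or a negated assertion | the same literal, with its concepts $C$ replaced by $[C]_x$ and its roles $R$ by $R_x$ |
| $\neg(C\sqsubseteq D)$ | $Z_{c(x)}(e)$, $\ [C]_x(e)$, $\ \neg[D]_x(e)$ |
| $\neg(R_1\circ\dots\circ R_k\sqsubseteq R)$ | all $Z_{c(x)}(e_i)$, all $(R_i)_x(e_{i-1},e_i)$, and $\neg R_x(e_0,e_k)$ |

**Lemma 7.** *$\mathcal K$ has a model iff $\mathcal K^*$ has one. In that case, $\mathcal K$ has a model on the frame $F$.*

The target language is a standpoint-free fragment of Standpoint $\mathcal{EL}+$, so the next lemma is known. The appendix gives a short direct proof.

**Lemma 8.** *Satisfiability of $\mathcal K^*$ is decidable in time polynomial in its size.*

**Theorem 9.** *Let $\Phi$ be any Horn theory such that $\Lambda_\Phi$ is locally tabular, and let $d$ be its depth. Then $\mathrm{Sat}(\Phi)$ is PTime-complete, and every satisfiable KB of size $n$ has a model with $O(n^{2d})$ precisifications.*

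*Proof.* By Theorem 6, the construction above applies, and it runs in polynomial time. Lemmas 7 and 8 give the upper bounds. Hardness is inherited from $\mathcal{EL}$, because the one-point reflexive frame is a $\Phi$-frame. ∎

## 5 Hardness and the Dichotomy

There are two sources of hardness. The first is unbounded memory, which lets us adapt the quantifier tree of Ladner (1977) to a language without negation or disjunction.

Let $w=m_1\cdots m_N$, and let $0<k_1<\dots<k_n$ lie in $\mathrm{Mem}(w)$. Take a quantified Boolean formula $\mathsf Q_1p_1\cdots\mathsf Q_np_n\,\chi$ with $\chi$ in disjunctive normal form. We view each conjunction of $\chi$ as a set of pairs $(i,b)$, meaning that $p_i$ has value $b$.

The concept name $P_j$ marks level $j$, the name $B_j^{i,b}$ records a value, and $Y_j$ records success. Put

$$\mathrm{All}_j(X)=\begin{cases}\Diamond_{m_j}(X\sqcap B_j^{i,0})\sqcap\Diamond_{m_j}(X\sqcap B_j^{i,1})&\text{if }j=k_i,\\ \Diamond_{m_j}X&\text{if }j\notin\{k_1,\dots,k_n\}.\end{cases}$$

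The KB has the local formula $P_0(a)$, the global formula $Y_0\sqsubseteq\bot$, and the following global formulas, for $1\le j\le N$:

$$P_{j-1}\sqsubseteq\mathrm{All}_j(P_j),\tag{8}$$

$$P_{j-1}\sqcap B_{j-1}^{i,b}\sqsubseteq\Box_{m_j}B_j^{i,b}\quad\text{if }k_i<j,\tag{9}$$

$$P_N\sqcap\mathop{\sqcap}\limits_{(i,b)\in\theta}B_N^{i,b}\sqsubseteq Y_N\quad\text{for each conjunction }\theta\text{ of }\chi,\tag{10}$$

$$P_{j-1}\sqcap\mathrm{All}_j(Y_j)\sqsubseteq Y_{j-1}\quad\text{if }j=k_i\text{ and }\mathsf Q_i=\forall,\tag{11}$$

$$P_{j-1}\sqcap\Diamond_{m_j}Y_j\sqsubseteq Y_{j-1}\quad\text{for all other }j.\tag{12}$$

**Lemma 10.** *This KB is satisfiable iff the quantified formula is false. If $\Phi$ has a persistent word, then $\mathrm{Sat}(\Phi)$ is PSpace-hard.*

The second source is the ability to count steps. A frame may forget all choices and still separate successive levels, which suffices to run a deterministic machine.

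**Lemma 11.** *If some word has infinite order and is not persistent, then $\mathrm{Sat}(\Phi)$ is PSpace-hard.*

Both reductions use one individual name, only universal standpoints, and no roles or negated axioms. We arrive at the main result.

**Theorem 12 (Dichotomy).** *Let $\Phi$ be a tame Horn theory. If $\Lambda_\Phi$ is locally tabular, then $\mathrm{Sat}(\Phi)$ is PTime-complete. Otherwise, $\mathrm{Sat}(\Phi)$ is PSpace-hard, even without roles. This applies in particular to all regular grammars with converse, all Horn theories that make every mode reflexive, and all Horn theories with one mode.*

*Proof.* The first case is Theorem 9. Suppose $\Lambda_\Phi$ is not locally tabular. If $\Phi$ is regular, Lemma 5(1) and (2) give a persistent word, and Lemma 10 applies. Otherwise $\Phi$ has a word of infinite order, and Lemma 10 or Lemma 11 applies. The listed classes are tame by Lemma 1. ∎

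**Awareness between groups.** We return to Example 1 and think of modes as groups of standpoints. Let $\rhd$ be a preorder on $M$, where $i\rhd j$ says that group $i$ is aware of the views of group $j$. For each $i\rhd j$, the theory $\Phi_\rhd$ contains

$$x\to_iy\wedge x\to_jz\Rightarrow y\to_jz,\qquad x\to_iy\wedge y\to_jz\Rightarrow x\to_jz.$$

For $i=j$, these are the usual conditions on belief (KD45). Closely related interaction axioms are known to preserve local tabularity (Shapirovsky 2022).

**Corollary 13.** *If any two groups are comparable under $\rhd$, then $\mathrm{Sat}(\Phi_\rhd)$ is in PTime, and the depth of $\Phi_\rhd$ is the number of equivalence classes of $\rhd$. Otherwise $\mathrm{Sat}(\Phi_\rhd)$ is PSpace-hard.*

Thus every finite positive depth occurs. The exponent in the model bound of Theorem 9 must grow linearly with it.

**Corollary 14.** *Let $\Phi$ have finite depth $d$. For every $q\ge2$, some satisfiable KB with $O(q^2)$ symbols has only models with at least $q^d$ precisifications.*

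## 6 Conclusion and Future Work

We have determined which tame Horn semantics keep Standpoint $\mathcal{EL}+$ tractable: unless PTime equals PSpace, they are exactly the locally tabular ones. Their free frames are hierarchies of bounded height, and the flat semantics occupies the first level. In every such case, standpoints can be compiled away, so that only a reasoner for the standpoint-free language is needed.

Our hardness result does not cover all Horn theories. Those left out are not regular, and their monoid $M^*/{\approx}$ is infinite although each of its elements has finite order. We do not know whether such a theory can be tractable. We also prove only a lower bound on the intractable side, and leave its finer classification open.

## A Proofs for Sections 2 and 3

We begin with Lemma 2, which is used in the proof of Lemma 1.

**Proof of Lemma 2.** By seriality, $f$ extends step by step to all of $T$ so that tree edges are preserved. The preimages under $f$ of the target relations contain the tree edges. They satisfy $\Phi$, because $\Phi$ is universal and equality-free. Hence they contain the relations of $\mathfrak T$.

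For the second claim, "if" holds because $\mathfrak T$ is a $\Phi$-frame. For "only if", take paths $r\to_uz$, $z\to_vx'$ and $z\to_wy'$ in any $\Phi$-frame. They define a map on the prefixes of $x$ and $y$ that preserves tree edges and sends $x,y$ to $x',y'$. By the first claim, $x'\to_my'$. ∎

**Unravelling.** Let $\Pi$ be a countable $\Phi$-frame and $\pi_0\in\Pi$. Define $\rho:T\to\Pi$ by $\rho(\varepsilon)=\pi_0$, letting $i\mapsto\rho(x(m,i))$ enumerate the $\to_m$-successors of $\rho(x)$, with repetitions if necessary. By Lemma 2, $\rho$ is a homomorphism on $\mathfrak T$. Every successor of $\rho(x)$ is the image of a child of $x$, so $\rho$ is a bounded morphism. Our semantics is first-order, so by the Löwenheim–Skolem theorem we may always take models to be countable.

**Proof of Lemma 1.** The relation $\approx$ is a congruence on $M^*$, and $L_m$ is a union of sets $U\#V\#W$ for $\approx$-classes $U,V,W$. So $\Phi$ is regular whenever $\approx$ has finite index. With one mode $m$, either $m$ has infinite order or $\approx$ has finite index, which proves the last claim.

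(1) If $\Diamond_vA$ and $\Diamond_{v'}A$ are equivalent, then $v\approx v'$, as one sees by interpreting $A$ by singletons. Local tabularity thus implies finite index.

(2) If $u'$ arises from $u$ by deleting letters, reflexivity gives ${\to_{u'}}\subseteq{\to_u}$. So $L_m$ is closed under deleting letters of $M$. It is therefore the intersection of its subword closure with $M^*\#M^*\#M^*$. The subword closure of any language is regular (Haines 1969).

(3) In the closure of a frame under a grammar with converse, $x\to_my$ holds iff some walk from $x$ to $y$ in the original frame has its label in $\mathcal G_m$ (Demri and de Nivelle 2005). Fix an automaton for $\mathcal G_m$, and take $x,y$ as in Lemma 2.

A walk in the tree from $x$ to $y$ stays on the prefixes of $x$ and $y$, apart from closed excursions into side subtrees. Every node has side children of every mode, each the root of a copy of $T$. So the set $E$ of state pairs connected by an excursion is the same at every node. It is the least reflexive and transitive relation that contains $(q,q')$ whenever there are $(q_1,q_2)\in E$, a transition from $q$ to $q_1$ on some mode, and a transition from $q_2$ to $q'$ on its converse.

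A two-way automaton on $u\#v\#w$ can now simulate the walk. It uses $E$ for excursions, and skips over $v$ when passing between $u$ and $w$. Two-way automata can be effectively converted into one-way automata. ∎

**Proof of Lemma 3.** "If" is immediate from Definition 1. For "only if", consider the pairs $x',y'$ with words $uv,uw$ such that $x'\to_my'$ and $\mathrm{cp}(x',y')\ge|u|$. Choose one that minimises $k=\mathrm{cp}(x',y')$. Then $k\le\mathrm{cp}(x,y)$. By Lemma 2, it suffices to show $k=|u|$.

Suppose $k>|u|$. Then $x_{\le k}=y_{\le k}$ is not a common anchor of $x$ and $y$. Say $k\notin\mathrm{Mem}(uw)$; the other case is symmetric. There is $j>k$ with $\lambda((uw)_{\le j})\le k-1$.

Obtain $y''$ from $y'$ by changing the index of step $k$. By (1), there is an edge from $y'_{\le j-1}$ to $y''_{\le j}$ in the mode of step $j$. Define $f$ on the prefixes of $x'$ and $y'$ by sending $y'_{\le i}$ to $y''_{\le i}$ for $i\ge j$, and fixing all others. Since $j>k$, no prefix of $x'$ is moved. The map preserves tree edges, so $x'\to_my''$ by Lemma 2. But $\mathrm{cp}(x',y'')=k-1$, contradicting minimality.

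For the last claim, write $w'=wm$. Take $x,y$ with words $w,wm$ and $\mathrm{cp}(x,y)=\lambda(wm)$, so that $x\to_my$. Let $z$ be their longest common anchor. The first claim and the definition of $\lambda$ give $\lambda(wm)\le|z|\le\mathrm{cp}(x,y)$. Hence $\lambda(wm)=|z|\in\mathrm{Mem}(wm)$. ∎

**Proof of Lemma 4.** Take a morphism $h_0$ from $M^*$ to a finite monoid such that membership of $u\#v\#w$ in each $L_m$ depends only on $h_0(u),h_0(v),h_0(w)$.

We have $|u|\notin\mathrm{Mem}(uv)$ iff there are factorisations $u=u_1u_2$ and $v=v_1mv_2$ with $u_2\ne\varepsilon$ and

$$u_1\#u_2v_1\#u_2v_1m\in L_m.$$

Splitting by $m$ and the $h_0$-values of $u_1,u_2,v_1$, this is a finite disjunction of conditions "$u\in U$ and $v\in V$" with $U,V$ regular. Let $h:M^*\to H$ be a morphism to a finite monoid that determines $h_0$, recognises all these $U$ and $V$, and determines the last letter. Then

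$$\text{whether }|u|\in\mathrm{Mem}(uv)\text{ depends only on }h(u)\text{ and }h(v).\tag{13}$$

Cut the word of $x$ at its memory positions into non-empty factors $v_1,\dots,v_r$, and put $\kappa(x)=(h(v_1),\dots,h(v_r))$.

(K1) follows from (3) and the choice of $h$.

For (K2), $\mathrm{Mem}(wm)$ consists of $|w|+1$ and some members of $\mathrm{Mem}(w)$. By (13), $\kappa(x)$ and $m$ determine which members survive. The new entries are products of old entries and $h(m)$.

For (K3), let $z,z'$ have words $u,u'$, and let the anchor child of $z$ have word $uv$. Since $h(u)=h(u')$, (13) shows that, for each prefix $v'$ of $v$, we have $|uv'|\in\mathrm{Mem}(uv)$ iff $|u'v'|\in\mathrm{Mem}(u'v)$. So each of the infinitely many extensions of $z'$ with word $u'v$ is an anchor child of kind $\tau$.

For (K4), let the longest common anchor of $x,y$ have rank $\ell$. Splitting their words at this anchor gives $u\#v\#w\in L_m$ by Lemma 3. The nodes $x',y'$ also share their anchor of rank $\ell$. Splitting there gives three words with the same $h$-values as $u,v,w$. The resulting fork is in $L_m$, so $x'\to_my'$. ∎

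**Proof of Lemma 5.** (1) Fix finitely many variables. By unravelling, it suffices to compare formulas at the root of $\mathfrak T$ under all valuations.

Given a valuation, define the *profile* of a node by downward induction on rank. It consists of the node's kind, the variables true there, and the set of profiles of its anchor children. Since the depth is finite, only finitely many profiles arise over all valuations.

For nodes under two valuations, put $x\sim x'$ if their sequences of anchors have the same sequences of profiles. We show that $\sim$ is a bisimulation. Suppose $x\sim x'$ and $x\to_my$. Let $z$ be the longest common anchor of $x$ and $y$, and let $z'$ be the anchor of $x'$ of the same rank. As $z,z'$ have equal profiles, the anchors of $y$ after $z$ can be matched one by one below $z'$. This gives $y'$ with $y\sim y'$ and with $z'$ as an anchor. By (K4), $x'\to_my'$. The converse direction is symmetric.

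Hence the truth of a formula at the root depends only on the root's profile, and there are finitely many inequivalent formulas.

(2) Suppose $|\mathrm{Mem}(w)|>|H|^2$. Two memory positions then have the same pair of $h$-values of prefix and suffix. They give a factorisation $w=uvu'$ with $v\ne\varepsilon$, $h(uv)=h(u)$ and $h(vu')=h(u')$. By (13),

$$|uv^i|\in\mathrm{Mem}(uv^nu')\quad\text{for all }0\le i\le n.\tag{14}$$

Let $p=|v|$ and $ip<j\le(i+1)p$. From (14) we get $\lambda(u\,v^\omega_{\le j})\ge|u|+ip$. By (2), $\lambda(v^\omega_{\le j})\ge ip$. All gaps are therefore at most $p$.

(3) Long paths are a known obstruction to local tabularity (Shapirovsky and Shehtman 2016). We show that a persistent word gives a path whose length formulas can measure.

Let $v^\omega=m_1m_2\cdots$ have gaps at most $G$, and let $p=|v|$. Let $\ell$ be a multiple of $p$ with $\ell>p+G$. Let $x_k$ be the node with word $m_1\cdots m_k$ and all indices $0$.

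*Claim.* There is no edge $x_{J-1}\to_{m_J}x_{J-q}$ where $q\le J$ is a positive multiple of $\ell$.

Suppose there is, and put $m=m_J$. Prefixing by $x_p$ is a homomorphism by Lemma 2, and it sends $x_k$ to $x_{k+p}$. Applying it once, and $q/p$ times, gives

$$x_{J+p-1}\to_mx_{J+p-q}\qquad\text{and}\qquad x_{J+q-1}\to_mx_J.$$

Let $y_0,y_1,\dots$ be a branch with word $v^\omega$ that shares exactly $J+p-q$ steps with $x_0,x_1,\dots$. Put $f(x_k)=x_k$ for $k<J+p$, and $f(x_k)=y_{k-q}$ for $k\ge J+p$. By periodicity and the first displayed edge, $f$ preserves tree edges. It therefore preserves the second displayed edge, so $y_{J-1}\to_mx_J$. By (1), the gap at $J$ is at least $q-p>G$. This contradiction proves the claim.

Take variables $A_0,\dots,A_{\ell-1}$, read subscripts modulo $\ell$, and put

$$\vartheta_n=\Diamond_{m_1}(A_1\wedge\Diamond_{m_2}(A_2\wedge\dots\wedge\Diamond_{m_n}A_n)).$$

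Fix $n$, and make $A_r$ true exactly at the $x_k$ with $k\le n$ and $k\equiv r\pmod\ell$. Then $\vartheta_n$ holds at the root. Each step of a path witnessing any $\vartheta_{n'}$ at the root has the form $x_k\to_{m_{k+1}}x_{k'}$ with $k'\equiv k+1\pmod\ell$. By the claim, $k'>k$. Thus $n'\le n$, and the formulas $\vartheta_n$ are pairwise inequivalent.

(4) The morphism $h$ and the transition function in (K2) are computable. Generate kinds from $\kappa(\varepsilon)$ using (K2). If a kind of length at least $|H|^2$ appears, the depth is infinite by (14). Otherwise the process closes off, and the depth is the greatest length found. ∎

## B Proofs for Section 4

**Proof of Lemma 7.** *From $\mathcal K^*$ to $\mathcal K$.* Let $\mathcal J$ be a model of $\mathcal K^*$. Put $\Delta=\bigcup_cZ_c^{\mathcal J}$, which contains all individuals named in $\mathcal K^*$. On the frame $F$ with $\pi_0=\varepsilon$, interpret concept names $A$ and role names $R$ at $x$ by restricting $[A]_x^{\mathcal J}$ and $R_x^{\mathcal J}$ to $\Delta$. Keep the interpretation of individual names.

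By induction on $C\in\mathsf{Sub}$, we have $C^x=[C]_x^{\mathcal J}\cap\Delta$ for all $x$. The cases in (4) and (6) are immediate. For $\exists R.C$, use (5) and note that the witness has a colour, so it lies in $\Delta$. For $\Diamond_sC$, use (7), the fact that every element of $\Delta$ has a colour $c$, and $x\cdot(\Diamond_sC,c)\in s(x)$.

By the table, every literal obligation holds at its node. By induction on formulas, every obligation does. Hence we have a model of $\mathcal K$ on $F$.

*From $\mathcal K$ to $\mathcal K^*$.* Let $\mathfrak D$ be a countable model of $\mathcal K$, with unravelling $\rho$. We consider maps $g:F\to T$ built downwards from $g(\varepsilon)=\varepsilon$ as follows. Once $g(z)$ is fixed, $g(z[\tau,t])$ must be a *candidate*, that is, an anchor child $y$ of $g(z)$ of kind $\tau$ with $\rho(y)\in\sigma(s_t)$.

Candidates exist. Indeed, (K3) supplies an anchor child of kind $\tau$. Its last mode is $\mu(s_t)$, and views are non-empty, so its last index can be adjusted to meet the condition. Write $\hat g=\rho\circ g$.

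We say that $g$ *prefers* a property of precisifications at $z[\tau,t]$ if $\hat g(z[\tau,t])$ has the property whenever $\rho(y)$ has it for some candidate $y$. We call $g$ a *placement* if it prefers "$\psi$ holds" at every node with a tag $\Diamond_s\psi$. For $\delta\in\Delta$ and a colour $c$, a placement *serves* $(\delta,c)$ if it prefers

- "$\delta$ belongs to $C$" at every node with a tag $(\Diamond_sC,c)$, and
- "$\delta$ does not belong to $C$" at every node with a tag $(\Box_sC,c)$.

Placements have three properties.

**(P1)** *For $s$ in $\mathcal K$, if $y\in s(x)$ in $F$, then $\hat g(y)\in s(\hat g(x))$ in $\mathfrak D$.*

The map $g$ preserves kinds and sends the anchors of each node to the anchors of its image. So it preserves edges by (K4), and $\rho$ does too. Moreover, $\mathfrak D$ satisfies the sharpening statements, so $\hat g(y)$ belongs to every standpoint in the label of $y$.

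**(P2)** *If $g$ prefers a property at $x\cdot t$, and some member of $s_t(\hat g(x))$ has it, then $\hat g(x\cdot t)$ has it.*

Let $x\cdot t=z[\tau,t]$. The given member is $\rho(y)$ for some child $y=g(x)(\mu(s_t),i)$. By (K2), $y$ has kind $\tau$. So $y$ is an anchor child of the anchor of $g(x)$ of rank $|\tau|-1$, which is $g(z)$. Thus $y$ is a candidate.

**(P3)** *Some placement $g_0$ serves $(a^{\mathfrak D},a)$ for all individual names $a$ of $\mathcal K$. For every placement $g$, node $x$ and element $\delta$, some placement $g'$ serves $(\delta,c(x))$ and has $g'(x)=g(x)$.*

Each non-root node has one tag, so the requirements on $g_0$ impose at most one preference per node. They can be met from the root downwards. For $g'$, copy $g$ on the anchors of $x$, none of which has colour $c(x)$, and choose the other values in the same way.

We now define an interpretation $\mathcal J$. Its elements are the triples $(\delta,c,g)$ such that the placement $g$ serves $(\delta,c)$. We put $a^{\mathcal J}=(a^{\mathfrak D},a,g_0)$, and let $Z_c^{\mathcal J}$ consist of the triples with colour $c$. Further,

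$$(\delta,c,g)\in[C]_x^{\mathcal J}\quad\text{iff}\quad\delta\in C^{\hat g(x)},$$

$$\big((\delta,c,g),(\delta',c',g')\big)\in R_x^{\mathcal J}\quad\text{iff}\quad g(x)=g'(x)\text{ and }(\delta,\delta')\in R^{\hat g(x)}.$$

The axioms in (4) and the first inclusion in (5) hold by definition. For the second inclusion in (5), take a witness $\delta'$ at $\hat g(x)$ and use (P3) to obtain a triple $(\delta',c(x),g')$ with $g'(x)=g(x)$.

The left-to-right inclusion in (6) and the first inclusion in (7) follow from (P1). For the converse in (6), let $(\delta,c,g)$ lie outside $[\Box_sC]_x^{\mathcal J}$. By (P2), it lies outside $[C]_y^{\mathcal J}$ for $y=x\cdot(\Box_sC,c)\in s(x)$. The second inclusion in (7) is (P2) for the tag $(\Diamond_sC,c)$.

Finally, for every obligation $(x,\varphi)$ and every placement $g$, the formula $\varphi$ holds at $\hat g(x)$. This follows by induction on the generation of obligations, using (P1) for boxes and (P2) for diamonds. We check the resulting literals.

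- Concept inclusions transfer directly.
- Role inclusions transfer because the value $g(x)$ is constant along any chain of roles indexed by $x$.
- Assertions and negated assertions transfer through $g_0$.
- For a negated inclusion, take its counterexample elements at $\hat g_0(x)$. By (P3), each extends to a triple of colour $c(x)$ whose placement agrees with $g_0$ at $x$. These triples interpret the fresh names.

Thus $\mathcal J$ is a model of $\mathcal K^*$. ∎

**Proof of Lemma 8.** We extend the usual $\mathcal{EL}$ completion (Baader, Brandt, and Lutz 2005) by distinguishing two sorts of role facts. Using fresh names, we may assume that role chains have length at most two and that existential restrictions have concept names as fillers. We also split equivalences and conjunctions on right-hand sides.

The *terms* are the individual names and a symbol $e_B$ for each concept name $B$. Start with all facts $B(e_B)$ and all positive assertions, writing $R^0(a,b)$ for $R(a,b)$. Close under the following rules, where $i,j\in\{0,1\}$.

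| Axiom | Premises | Conclusion |
|---|---|---|
| $A_1\sqcap\dots\sqcap A_k\sqsubseteq B$, with $k\ge0$ and possibly $B=\bot$ | $A_1(e),\dots,A_k(e)$ | $B(e)$ |
| $A\sqsubseteq\exists R.B$ | $A(e)$ | $R^1(e,e_B)$ |
| $\exists R.A\sqsubseteq B$ | $R^i(e,e'),\ A(e')$ | $B(e)$ |
| $A\sqsubseteq\exists R.\mathsf{Self}$ | $A(e)$ | $R^0(e,e)$ |
| $\exists R.\mathsf{Self}\sqsubseteq A$ | $R^0(e,e)$ | $A(e)$ |
| $R\sqsubseteq S$ | $R^i(e,e')$ | $S^i(e,e')$ |
| $R\circ S\sqsubseteq U$ | $R^i(e,e'),\ S^j(e',e'')$ | $U^{\max(i,j)}(e,e'')$ |

This takes polynomial time. Reject if $\bot(e)$ is derived for a term reachable from an individual name along role facts. Also reject if $A(a)$ or $R^0(a,b)$ is derived while the corresponding negated assertion is present.

For soundness, read $e_B$ as $B$ and $a$ as $\{a\}$. Read $A(e)$ as $e\sqsubseteq A$, and $R^1(e,e')$ as $e\sqsubseteq\exists R.e'$. Every $R^0$-fact is either $R^0(a,b)$, read as $R(a,b)$, or $R^0(e_B,e_B)$, read as $B\sqsubseteq\exists R.\mathsf{Self}$. Each rule is sound under this reading. Reachable terms denote non-empty sets, so rejection is correct.

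If we do not reject, take the elements $(a,0)$, and $(e_B,l)$ for reachable $e_B$ and $l\ge1$. Put $(e,l)$ in $A$ iff $A(e)$ was derived. Let $R$ relate $(e,l)$ to $(e',l')$ iff either $l=l'$ and $R^0(e,e')$ was derived, or $l<l'$ and $R^1(e,e')$ was derived. Each axiom holds by its rule, with existential witnesses taken at level $l+1$. The axioms involving $\bot$ and the negated assertions hold because we did not reject. ∎

## C Proofs for Section 5

In this section we say that a concept holds at a precisification if it contains the individual $a$ there. The models we construct have a one-element domain, the frame $\mathfrak T$, and $\pi_0=\varepsilon$.

**Proof of Lemma 10.** A *$j$-assignment* gives values to the $p_i$ with $k_i\le j$. It is *winning* if it makes the remainder of the quantified formula true.

Consider any model. We claim that if $\beta$ is a winning $j$-assignment, and $P_j$ and all $B_j^{i,\beta(i)}$ hold at $\pi$, then $Y_j$ holds at $\pi$. For $j=N$ this is (10). For the step from $j$ to $j-1$, (8) and (9) provide, for each $j$-assignment extending the given one, a successor that carries it. The induction hypothesis and (11) or (12) then apply. So if the quantified formula is true, $Y_0$ holds at $\pi_0$, and there is no model.

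Suppose the formula is false. Let *level $j$* consist of the nodes with word $w_{\le j}$. For $x$ at level $j$, let $\beta_x$ be the $j$-assignment that gives $p_i$ the parity of the index of step $k_i$. Define a structure as follows:

- $P_j$ holds exactly at level $j$;
- $B_j^{i,b}$ fails exactly at the nodes $x$ of level $j$ with $\beta_x(i)\ne b$;
- $Y_j$ holds exactly at the nodes $x$ of level $j$ with $\beta_x$ winning.

Tree edges give (8), and (10) is immediate. Suppose $x\to_{m_j}y$ with $x,y$ at levels $j-1,j$. For every $k_i<j$, (1) gives

$$\mathrm{cp}(x,y)\ge\lambda(w_{\le j})\ge k_i.$$

Hence $\beta_y$ extends $\beta_x$. This yields (11) and (12). It also yields (9), since $B_j^{i,b}$ holds at all nodes outside level $j$. Finally, $Y_0$ holds nowhere. So the structure is a model.

Now let $v$ be persistent, with gaps at most $G$. By (2), the gap at $j+|v|$ is at least the gap at $j$. Being bounded, the gaps are eventually periodic, so $\lambda$ on prefixes of $v^\omega$ is computable from a fixed finite table. Put $N=Gn$ and $w=v^\omega_{\le N}$. Define $k_n=N$ and $k_{i-1}=\lambda(w_{\le k_i})$ for $1<i\le n$. These positions are positive and distinct, and they lie in $\mathrm{Mem}(w)$ by Lemma 3 and (3). The reduction thus runs in polynomial time. ∎

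**Proof of Lemma 11.** Let $v$ be the given word, let $p=|v|$, and write $Q$ for $\to_v$. Some position $j$ has gap at least $2p$. Choose $\ell\ge0$ with $(\ell+1)p<j\le(\ell+2)p$, and write $v^\omega_{\le j}=v^{\ell+1}v_1m$, where $v=v_1mv_2$. Since $\lambda(v^\omega_{\le j})\le\ell p$, we have

$$v^\ell\#vv_1\#vv_1m\in L_m.\tag{15}$$

In any $\Phi$-frame, call a point *deep* if it ends a $Q^\ell$-path. The $Q$-successors of deep points are deep.

Let $z$ be deep and $x,x'\in Q(z)$. Suppose $x'\to_{v_1m}y_1\to_{v_2}y$. By seriality, $x\to_{v_1}x_1$ for some $x_1$, and (15) gives $x_1\to_my_1$. So $y\in Q(x)$. By symmetry, $Q(x)=Q(x')$. Induction on $k$ now gives

$$Q^{k+1}(z)=Q(x)\quad\text{for all deep }z\text{ and all }x\in Q^k(z).\tag{16}$$

Let $X_k$ be the set of nodes of $\mathfrak T$ with word $v^k$. We claim that if $x\in X_{k-1}$, $y\in X_{k'}$ and $y\in Q(x)$, then $k'=k$.

Indeed, $y\in Q^k(\varepsilon)$. By Lemma 2, any $Q^{k'}$-path in a $\Phi$-frame is the image of the branch to $y$ under a homomorphism on $\mathfrak T$. So $Q^{k'}\subseteq Q^k$ in all $\Phi$-frames. For deep $z$, pick a point of $Q^{k'}(z)\subseteq Q^k(z)$ and apply (16) twice. This gives $Q^{k'+1}(z)=Q^{k+1}(z)$, and hence $v^{\ell+k'+1}\approx v^{\ell+k+1}$. Since $v$ has infinite order, $k'=k$.

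Fix a deterministic linear-space machine with a PSpace-complete acceptance problem. Write its configurations as words of length $n$, with an end marker $\triangleleft$ in positions $0$ and $n+1$. The next content of a cell is a function $f$ of that cell and its two neighbours, and halting configurations repeat. Use the global formulas

$$P\sqsubseteq\Diamond_vP\sqcap B_{0,\triangleleft}\sqcap B_{n+1,\triangleleft},$$

$$P\sqcap B_{i-1,\alpha}\sqcap B_{i,\alpha'}\sqcap B_{i+1,\alpha''}\sqsubseteq\Box_vB_{i,f(\alpha,\alpha',\alpha'')}\qquad(1\le i\le n),$$

together with $P\sqcap B_{i,\alpha}\sqsubseteq\bot$ for each symbol $\alpha$ carrying the accepting state. Assert locally that $P$ and the names describing the initial configuration hold.

Any model has an infinite $Q$-path from $\pi_0$ on which $P$ holds, and its $k$-th point carries the $k$-th configuration. So if the machine accepts, there is no model.

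If it does not accept, let $P$ hold exactly on $\bigcup_kX_k$. On $X_k$, let the names $B_{i,\alpha}$ describe exactly the $k$-th configuration. At all other nodes, let all $B_{i,\alpha}$ hold. By the claim, this is a model. ∎

**Proof of Corollary 13.** We claim that in $\mathfrak T$, $x\to_jy$ holds iff the last step of $y$ has mode $j$ and every edge on the tree path between $x$ and $y$ has a mode $i$ with $i\rhd j$.

These relations contain the tree edges because $\rhd$ is reflexive, and they satisfy $\Phi_\rhd$ because $\rhd$ is transitive. Conversely, the rules force all nodes on such a path, and the parent of $y$, to have the same $\to_j$-successors. These include $y$, which proves the claim.

It follows that $\Phi_\rhd$ is regular. Moreover, $\lambda(wj)$ is the position of the last letter $i$ of $w$ for which $i\rhd j$ fails, or $0$ if there is none.

If $i$ and $j$ are incomparable, all gaps of $(ij)^\omega$ equal $1$, and Lemma 10 gives hardness.

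Suppose $\rhd$ is total, and let $w=m_1\cdots m_N$ and $k\ge1$. If no $l>k$ has $m_k\rhd m_l$, then $k\in\mathrm{Mem}(w)$. Otherwise take the least such $l$. By totality, $m_{l'}\rhd m_k\rhd m_l$ for all $k\le l'<l$. So $\lambda(w_{\le l})<k$, and $k\notin\mathrm{Mem}(w)$.

The letters at positive memory positions therefore belong to distinct classes of $\rhd$. A word listing one mode from each class, from least to most aware, attains this bound. Theorems 6 and 9 complete the proof. ∎

**Proof of Corollary 14.** Fix a word $w$ of length $N$ with $d$ positive memory positions. Take $P_0(a)$, (8) and (9), with $b$ ranging over $\{0,\dots,q-1\}$ and with $\mathrm{All}_j$ extended accordingly. Add the global formulas $P_N\sqcap B_N^{i,b}\sqcap B_N^{i,b'}\sqsubseteq\bot$ for all $i$ and all $b\ne b'$.

This KB has $O(q^2)$ symbols. The structure from the proof of Lemma 10 is a model when indices are read modulo $q$. In any model, each of the $q^d$ assignments is carried by a precisification where $P_N$ holds, and distinct assignments require distinct precisifications. ∎
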